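# THE EXACT NUMBER OF SIMULTANEOUS VARIATIONS NEEDED FOR HIGHER-ORDER MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions of order $n\ge2$ can be derived in a vector space without topology if the data have $n$th-order one-sided expansions whenever $d$ variations from a convex cone are applied simultaneously. For a scalar cost, $j$ active scalar inequalities and $k$ equalities, Bernstein's approach uses $d=k+n$. We show that the least sufficient value is $k+\min\{n,\lfloor n/2\rfloor+j\}$. If the data are also $C^s$, $s\ge1$, on finite-dimensional sections, the least value is the smaller of this number and $\lceil (n-1)/s\rceil$. The equality functions are assumed continuous under $d$ simultaneous variations, and the directional differentials are assumed polynomial, which is automatic for $d\ge2$. No normality is assumed. For every smaller $d$ we construct a problem whose solution violates the multiplier rule, although its data are polynomial near the solution on each $d$-dimensional subspace.

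**Key words.** higher-order necessary conditions, directional differentials, finite-dimensional sections, counterexamples, parametric linear programming

**1. Introduction.** This paper concerns the problem (OP) of minimizing $\phi_0(e)$ under the constraints

$$e\in E,\tag{1.1}$$
$$\phi_i(e)\le0,\qquad i=1,\dots,j,\tag{1.2}$$
$$\psi(e)=0.\tag{1.3}$$

Here $E$ is a subset of a real vector space $\mathscr X$, the $\phi_i$ are real-valued, $\psi:E\to\mathbb R^k$, and $j,k\ge0$. Put $\Phi=(\phi_0,\dots,\phi_j,\psi)$. The candidate for a solution is the origin, and we assume $0\in E$ and $\Phi(0)=0$, so that all inequalities are active. A feasible point with $\phi_0(e)<0$ is called *improving*. The origin solves OP if there is no improving point.

Multiplier rules for OP do not require differentiability on all of $\mathscr X$. It is enough to control the maps

$$(a_1,\dots,a_d)\mapsto\Phi(a_1x_1+\dots+a_dx_d),\qquad a_i\ge0\ \text{small},\tag{1.4}$$

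for a fixed number $d$ of variations $x_1,\dots,x_d$. First-order theories such as Neustadt's [12] use $d=k+1$. Warga's second-order theorem [14, Thm. 2.3] uses $d=k+2$. Bernstein [4, Thm. 5.4] removed Warga's normality assumption and added inequalities, again with $d=k+2$. His Theorem 4.1 and Proposition A.1 extend the argument to order $n$ with $d=k+n$.

Our aim is to determine how far these numbers can be lowered. For $n\ge2$ the answer is

$$D_0=k+\min\{n,\lfloor n/2\rfloor+j\}.\tag{1.5}$$

Thus $k+n$ cannot be improved when $j\ge\lceil n/2\rceil$, and it can be improved in every other case. If $\Phi$ is known in advance to be $C^s$ on finite-dimensional sections, the answer becomes

$$D_s=\min\{D_0,\lceil (n-1)/s\rceil\},\qquad s\ge1.\tag{1.6}$$

To see why several variations may be needed, consider minimizing $t_2-\frac54t_1^2$ subject to $t_2\ge t_1^2$. The origin violates the second-order rule. The improving points, however, lie between two tangent parabolas, and each line through the origin avoids them near the origin. A nonnegative term supported close to this region can therefore make the origin optimal without changing any directional differential.

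To see why fewer than $k+n$ variations may suffice, let $h=\lfloor n/2\rfloor$. An $n$th-order expansion along the arc $\alpha y_1+\dots+\alpha^ny_n$ is affine in $y_{h+1},\dots,y_n$. Carathéodory's theorem suggests replacing these vectors by $j+k+1$ others, which is one more than (1.5) allows. We remove the extra vector by enlarging its coefficient until it can be absorbed into $y_h$. For odd $n$ this creates quadratic errors much larger than $\alpha^n$, and one-sided variations may be unable to correct them in (1.3). Section 3 resolves the difficulty by following a continuum of fixed points of a parametric linear program.

Higher-order conditions have been developed in many other forms; see [3], [6], [11], [13], and, for abnormal points, [2]. We know of no earlier improvement of the number $k+n$, and of no proof of its necessity in general. Some small cases have classical counterparts. Peano's function, which has a minimum along every line but no local minimum [8], corresponds to $n=4$, $j=k=0$, $d=1$; see also [1], [6]. The sufficiency of directional second derivatives for $C^1$ data with inequality constraints appears in [10]. Hiding irregular behavior near a curve which avoids all hyperplanes is a device going back to [8]; see [7].

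Section 2 states the Main Theorem. Its positive parts are proved in § 3, and the examples are constructed in § 4. Section 5 gives consequences for the theorems of Warga and Bernstein and for smooth problems. Two auxiliary lemmas are placed in the Appendix.

Throughout, $n\ge2$ and $h=\lfloor n/2\rfloor$. The norm $|\cdot|$ is the sum of the absolute values of the coordinates. We write $\mathbb P^d(\beta)=\{a\in\mathbb R^d:a\ge0,\ |a|<\beta\}$ and $\Delta^k=\{\omega\in\mathbb R^{k+1}:\omega\ge0,\ |\omega|=1\}$. The components of $z\in\mathbb R^{1+j+k}$ are $z_0,\dots,z_j$ and $z_\psi\in\mathbb R^k$.

**2. The Main Theorem.** Fix a convex cone $C\subset\mathscr X$ of variations with $0\in C$. A *$d$-section* is a map $a\mapsto\sum_{i=1}^da_ix_i$, $a\ge0$, with $x_1,\dots,x_d\in C$. A map on $C$ is a *polynomial of degree at most $n$* if its composition with every $N$-section, for every $N$, is such a polynomial in $a$.

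*Condition 2.1(d).* There is a polynomial $T:C\to\mathbb R^{1+j+k}$ of degree at most $n$ with the following property. For each $d$-section there is $\beta>0$ such that $\mathbb P^d(\beta)$ is mapped into $E$, the function $\psi(\sum a_ix_i)$ is continuous on $\mathbb P^d(\beta)$, and

$$\Phi\Big(\sum a_ix_i\Big)=T\Big(\sum a_ix_i\Big)+o(|a|^n)\qquad\text{as }a\to0.\tag{2.1}$$

*Condition 2.2(s).* For every $N$ and every $N$-section there is $\beta>0$ such that $\mathbb P^N(\beta)$ is mapped into $E$ and $\Phi(\sum a_ix_i)$ is the restriction to $\mathbb P^N(\beta)$ of a $C^s$ function.

The map $T$ is the sum of the directional differentials $D^r\Phi(0;\cdot)/r!$, $r\le n$, understood as coefficients of the expansion along rays. For $d\ge2$, separate polynomial expansions on the individual $d$-sections automatically come from a single polynomial $T$ (Lemma A.1).

The origin is *$d$-optimal* if each $d$-section has a $\beta>0$ such that the image of $\mathbb P^d(\beta)$ contains no improving point. A solution of OP is $d$-optimal for all $d$. Both $d$-optimality and Condition 2.1(d) remain true when $d$ is decreased.

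For $y_1,\dots,y_{n-1},x\in C$ write

$$T\Big(\sum_{r<n}\alpha^ry_r+\alpha^nx\Big)=\sum_{r<n}\alpha^rY_r+\alpha^nV(x)+O(\alpha^{n+1}).\tag{2.2}$$

Here $Y_r$ does not depend on $x$, and $V(x)=V(0)+D\Phi(0;x)$ is affine. The sequence $y_1,\dots,y_{n-1}$ is *critical* if all $Y_{r,\psi}$ vanish and, for each $i\in\{0,\dots,j\}$, the first nonzero number among $Y_{1,i},\dots,Y_{n-1,i}$, if there is one, is negative. Let $I$ be the set of indices $i$ for which there is one.

DEFINITION 2.1. The *rule of order $n$* holds if for each critical sequence there is $l\in\mathbb R^{1+j+k}$ such that

$$l\ne0,\qquad l_i\ge0\ \ (0\le i\le j),\qquad l_i=0\ \ (i\in I),\tag{2.3}$$
$$l\cdot D\Phi(0;x)\ge0\ \ (x\in C),\qquad l\cdot V(0)\ge0.\tag{2.4}$$

For $n=2$ this is the conclusion of [4, Thm. 5.4] for scalar data. For $n=3$ it is the conclusion of [4, Thm. 6.1, part III].

MAIN THEOREM. *Let $n\ge2$, $j,k\ge0$ and $d\ge1$, and define $D_s$ by (1.5) and (1.6).*

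I. *If $d\ge D_0$, Condition 2.1(d) holds and the origin is $d$-optimal, then the rule of order $n$ holds.*

II. *If $s\ge1$, $d\ge D_s$, Conditions 2.1(d) and 2.2(s) hold and the origin solves OP, then the rule of order $n$ holds.*

III. *Let $s\ge0$ and $d<D_s$. There is a problem with $j$ inequalities and $k$ equalities, in which $\mathscr X=C$ is finite-dimensional and $E$ is an open neighborhood of the origin, such that:*

(a) *the constraint functions are polynomials with linearly independent gradients at the origin, and $\phi_0$ is $C^s$;*

(b) *there is a polynomial $p$ such that, on each subspace of dimension at most $d$, $\phi_0=p$ near the origin;*

(c) *the origin solves OP;*

(d) *the rule of order $n$ fails.*

*Remark 2.1.* Properties (a) and (b) imply Condition 2.1(d), and also Condition 2.2(s) if $s\ge1$. Hence the thresholds in parts I and II are exact. They cannot be lowered by assuming normality, two-sided variations, or expansions of arbitrarily high order on the $d$-sections.

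*Remark 2.2.* Since $\lceil(n-1)/2\rceil=h$, the number $D_s$ is independent of the constraints when $s\ge2$.

**3. Proof of parts I and II.** Suppose that no $l$ satisfies (2.3) and (2.4) for a certain critical sequence $y_1,\dots,y_{n-1}$. We shall produce improving points. The first two lemmas follow the separation and fixed point argument of [4, § 3].

LEMMA 3.1. *There are $x_0,\dots,x_k\in C$ such that $V_i(x_p)<0$ for all $i\notin I$ and all $p$, and such that the points $w_p=V_\psi(x_p)$ are the vertices of a simplex $W\subset\mathbb R^k$ with $0$ in its interior.*

*Proof.* The set

$$K=\{((V_i(x)+\sigma_i)_{i\notin I},V_\psi(x)):x\in C,\ \sigma_i>0\}$$

is convex. If $0\notin\operatorname{int}K$, some nonzero linear functional is nonnegative on $K$. Extended by zero to the indices in $I$, it satisfies (2.3) and $l\cdot V(x)\ge0$ on $C$. Since $C$ is a cone containing $0$, this gives (2.4), a contradiction. Hence $0\in\operatorname{int}K$, and $(0,w_p)\in K$ for the vertices $w_p$ of a small simplex about $0$. □

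For $\omega\in\Delta^k$ put

$$\gamma(\alpha,\omega)=\sum_{r<n}\alpha^ry_r+\alpha^n\sum_p\omega_px_p.$$

By (2.2), criticality and Lemma 3.1, there is $c_0>0$ such that, for small $\alpha>0$ and uniformly in $\omega$,

$$T_i(\gamma)\le-c_0\alpha^n\quad(0\le i\le j),\qquad T_\psi(\gamma)=\alpha^n\sum_p\omega_pw_p+O(\alpha^{n+1}).\tag{3.1}$$

LEMMA 3.2. *Suppose that, for small $\alpha$, $\gamma(\alpha,\omega)\in E$ and $\psi(\gamma(\alpha,\omega))$ is continuous in $\omega$. Suppose also that $\Phi(\gamma)-T(\gamma)=o(\alpha^n)$ uniformly in $\omega$. Then for each small $\alpha$ some $\gamma(\alpha,\omega)$ is improving.*

*Proof.* Let $\omega(w)$ be the barycentric coordinates of $w\in W$. The continuous map $w\mapsto w-\alpha^{-n}\psi(\gamma(\alpha,\omega(w)))$ tends uniformly to zero, so it takes $W$ into itself for small $\alpha$. At a Brouwer fixed point $\psi=0$. All $\phi_i$ are negative there by (3.1). □

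The points $\gamma(\alpha,\omega)$ lie in one $(k+n)$-section. Lemma 3.2 therefore proves part I when $d\ge k+n$. The remaining case $d\ge h+j+k$ follows by applying the next result to the $k+1$ arcs given by the vertices of $\Delta^k$. These arcs share their first $h$ coefficients because $h\le n-1$.

PROPOSITION 3.1. *Assume Condition 2.1(d) with $d=h+j+k$. Let*

$$\gamma_p(\alpha)=\sum_{r\le h}\alpha^ry_r+\sum_{h<r\le n}\alpha^ry_{rp},\qquad p=0,\dots,k,$$

*be arcs with coefficients in $C$. Suppose that $T_i(\gamma_p(\alpha))\le-c_0\alpha^n$ for some $c_0>0$, all $i,p$ and small $\alpha>0$. Suppose also that $\alpha^{-n}T_\psi(\gamma_p(\alpha))\to w_p$, where $0\in\operatorname{int}\operatorname{co}\{w_0,\dots,w_k\}$. Then the origin is not $d$-optimal.*

The proof uses Browder's theorem [5]: if $U\subset\mathbb R^k$ is a closed ball and $\Gamma:U\times[\tau_0,\tau_1]\to U$ is continuous, then $\{(w,\tau):\Gamma(w,\tau)=w\}$ has a connected subset meeting both $\tau=\tau_0$ and $\tau=\tau_1$.

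*Proof. Step 1. Linearization.* List the vectors $y_{rp}$ as $g_1,\dots,g_N$, and for $\delta\in\mathbb R^N$, $\delta\ge0$, put

$$e(\delta)=\sum_{r\le h}\alpha^ry_r+\sum_a\delta_ag_a.$$

Since $T$ is a polynomial,

$$T(e(\delta))=b+A\delta+Q(\delta),\qquad|Q(\delta)|\le c_1|\delta|^2\quad(\alpha\le1,\ |\delta|\le1).$$

Here $b$, the matrix $A$ and $Q$ depend on $\alpha$, but $c_1>0$ does not.

We have $\gamma_p(\alpha)=e(\delta^p)$ with $|\delta^p|\le n\alpha^{h+1}$. Since $2h+2\ge n+1$, it follows that $Q(\delta^p)=O(\alpha^{n+1})$. Taking convex combinations of the $\delta^p$, we find $c>0$ with the following property for all small $\alpha$, where $\lambda=c\alpha^n$:

(F) For each $w\in\mathbb R^k$ with $|w|\le\lambda$ there is $\delta\ge0$ such that

$$|\delta|\le n\alpha^{h+1},\qquad b_\psi+A_\psi\delta=w,\qquad b_i+A_i\delta\le-\lambda\quad(0\le i\le j).$$

Define

$$\mu=\frac{c\alpha^h}{4n},\qquad\varepsilon=\min\Big\{\frac1N,\frac{c}{8nc_1N}\Big\},\qquad B=[0,\varepsilon\alpha^h]^N.$$

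For small $\alpha$ the vectors in (F) belong to $B$. They satisfy $\mu|\delta|\le\lambda/4$, because $2h+1\ge n$. Moreover,

$$|Q(\delta)|\le\tfrac12\mu|\delta|,\qquad\delta\in B.\tag{3.2}$$

*Step 2. The faces on which $\Phi$ is controlled.* Let $\Sigma$ be the set of $\delta\in B$ having at most $j+k$ coordinates strictly between $0$ and $\varepsilon\alpha^h$. It is a finite union of closed faces of $B$. Consider one such face, with free coordinates indexed by $F$, where $|F|\le j+k$, and with the coordinates in $J$ at their upper bound. On this face

$$e(\delta)=\sum_{r<h}\alpha^ry_r+\alpha^h\Big(y_h+\varepsilon\sum_{a\in J}g_a\Big)+\sum_{a\in F}\delta_ag_a.\tag{3.3}$$

Thus $e(\Sigma)$ lies in finitely many $d$-sections which do not depend on $\alpha$, and the coefficients in (3.3) are $O(\alpha)$. By Condition 2.1(d), for small $\alpha$ we have $e(\Sigma)\subset E$, the map $\psi\circ e$ is continuous on $\Sigma$, and

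$$|\Phi(e(\delta))-T(e(\delta))|\le\lambda/8,\qquad\delta\in\Sigma.\tag{3.4}$$

It suffices to find an improving point in $e(\Sigma)$ for each such $\alpha$. Fix $\alpha$. By Tietze's theorem, $\psi\circ e-T_\psi\circ e$ extends from $\Sigma$ to a continuous map $\rho:B\to\mathbb R^k$ with $|\rho|\le\lambda/8$.

*Step 3. A parametric linear program.* For $w\in\mathbb R^k$ and $\tau\ge\lambda$, minimize

$$\zeta+\mu|\delta|+|z|$$

over $\delta\in B$, $\zeta\ge-\tau$ and $z\in\mathbb R^k$, subject to

$$b_i+A_i\delta\le\zeta\quad(0\le i\le j),\qquad b_\psi+A_\psi\delta=w+z.$$

Denote the minimum by $v(w,\tau)$. Taking $\delta$ from (F) for the value $0$, together with $\zeta=-\lambda$ and $z=-w$, gives

$$v(w,\tau)\le-\tfrac34\lambda+|w|.\tag{3.5}$$

Write $z=z^+-z^-$ with $z^\pm\ge0$, and introduce slack variables in the $j+1$ inequalities. The result is a linear program with $j+k+1$ equations and bounds on the individual variables. Its set of minimizers is nonempty and compact. By Lemma A.2 we may select an optimal vertex continuously in $(w,\tau)$. From now on $\delta,\zeta,z$ denote its components.

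At a vertex, at most $j+k+1$ variables lie strictly between their bounds. Consequently,

$$\delta\in\Sigma\quad\text{whenever }z\ne0\text{ or }\zeta>-\tau.\tag{3.6}$$

Choose $\tau_1>\lambda$ so large that $b_0+A_0\delta>-\tau_1$ throughout $B$. Then $\delta\in\Sigma$ whenever $\tau=\tau_1$.

We also claim that

$$z=0\quad\text{whenever }\tau=\lambda\text{ and }|w|\le\lambda/2.\tag{3.7}$$

The function $f=v(\cdot,\lambda)$ is convex, and $f\ge-\lambda$ everywhere. By (F), $f\le-\frac34\lambda$ on the ball of radius $\lambda$. Suppose $z\neq0$ at a point $w$ as in (3.7). Since $(\delta,\zeta,0)$ is feasible for the parameter $w+z$, we have $f(w+z)\le f(w)-|z|$. Convexity gives $f(w-tz)\ge f(w)+t|z|$ for $t>0$. Choose $t|z|=\lambda/2$. Then $|w-tz|\le\lambda$ and $f(w-tz)\ge-\lambda/2$, a contradiction.

*Step 4. Continuation.* The map

$$\Gamma(w,\tau)=-Q_\psi(\delta(w,\tau))-\rho(\delta(w,\tau))$$

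is continuous and bounded on $\mathbb R^k\times[\lambda,\tau_1]$. Browder's theorem, applied to a large ball, provides a connected set $\mathscr K$ of solutions of $w=\Gamma(w,\tau)$ which meets both $\tau=\lambda$ and $\tau=\tau_1$. On $\mathscr K$, (3.2) gives

$$|w|\le\tfrac12\mu|\delta|+\lambda/8.\tag{3.8}$$

Since $\zeta+\mu|\delta|\le v(w,\tau)$, (3.5) and (3.8) imply

$$\zeta+\tfrac12\mu|\delta|\le-\tfrac58\lambda.\tag{3.9}$$

At a point of $\mathscr K$ with $\tau=\lambda$ we have $\zeta\ge-\lambda$. Hence $\frac12\mu|\delta|\le\frac38\lambda$, and (3.8) gives $|w|\le\lambda/2$. By (3.7), $z=0$ at this point.

The subsets $\{z=0\}$ and $\{\delta\in\Sigma\}$ of $\mathscr K$ are relatively closed, and they cover $\mathscr K$ by (3.6). The first contains a point with $\tau=\lambda$, and the second contains a point with $\tau=\tau_1$. Since $\mathscr K$ is connected, they intersect. At a common point,

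$$\psi(e(\delta))=b_\psi+A_\psi\delta+Q_\psi(\delta)+\rho(\delta)=w-\Gamma(w,\tau)=0.$$

By (3.2), (3.4) and (3.9), we also have

$$\phi_i(e(\delta))\le\zeta+\tfrac12\mu|\delta|+\lambda/8\le-\lambda/2,\qquad0\le i\le j.$$

Thus $e(\delta)$ is improving. When $k=0$, the variables $w$ and $z$ are absent and one simply takes $\tau=\tau_1$. □

This proves part I.

For part II, we may assume by part I that $d\ge\lceil(n-1)/s\rceil$. Decreasing $s$ and $d$ if necessary, we may further assume that $s\le n-1$ and $d=\lceil(n-1)/s\rceil\le n-1$.

Let $R(a)$ be the composition of $\Phi-T$ with the section generated by $y_1,\dots,y_{n-1},x_0,\dots,x_k$. Denote the coordinate vectors of $\mathbb R^{n+k}$ by $\mathbf e_r$. The function $R$ is $C^s$ and is $o(\alpha^n)$ along each ray of the orthant. Its derivatives of order at most $s$ therefore vanish at the origin. Put

$$f_\alpha(u)=R\Big(\sum_{r<d}\alpha^r\mathbf e_r+\alpha^du\Big),\qquad u\in[0,2]^{n+k}.$$

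For each fixed $u$, Condition 2.1(d) gives $f_\alpha(u)=o(\alpha^n)$. The derivatives of $f_\alpha$ of order $s$ are uniformly $o(\alpha^{ds})$, and hence $o(\alpha^{n-1})$.

We now use a standard interpolation argument. The difference between $f_\alpha$ and its Taylor polynomial of degree $s-1$ at $u=0$ is $o(\alpha^{n-1})$ in the $C^1$ norm. This polynomial is therefore $o(\alpha^{n-1})$ at each point of a fixed finite interpolation grid, and so are its coefficients. It follows that $\nabla f_\alpha=o(\alpha^{n-1})$ uniformly.

The point $\gamma(\alpha,\omega)$ corresponds to $u=\mathbf e_d+O(\alpha)$. Hence, uniformly in $\omega$,

$$\Phi(\gamma)-T(\gamma)=f_\alpha(\mathbf e_d)+\alpha\,o(\alpha^{n-1})=o(\alpha^n).$$

Lemma 3.2 completes the proof of part II. □

*Remark 3.1.* In Proposition 3.1 the arcs may differ before order $n$. It therefore also applies at abnormal points where the rule holds trivially. For example, let $C=\mathscr X$ and $n=3$. Suppose that $T_\psi$ has no linear part and has quadratic part $G(x,x)$, with $G$ symmetric and bilinear. Suppose also that $G(y,y)=0$, that $G(y,\cdot)$ is onto, and that $D\phi_i(0;y)<0$ for all $i$. This is the 2-regular situation of [2]. Arcs of the form $\alpha y+\alpha^2x_p$ then satisfy the hypotheses, and $1+j+k$ variations suffice.

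**4. Proof of part III.** Let $m=d+1$. Then $2\le m\le D_s$, which means that

$$m\le k+\min\{n,h+j\},\qquad(m-1)s\le n-2.\tag{4.1}$$

Put $m_1=\min\{m,h\}$ and $m_2=\min\{m,n,h+j\}$. Then $0\le m_2-m_1\le j$ and $0\le m-m_2\le k$.

We construct a problem on $\mathbb R^m$ with $m_2-m_1$ inequalities and $m-m_2$ equalities. To reach the numbers $j$ and $k$, adjoin for each missing constraint a new variable $\xi$ and the constraint $\xi\le0$ or $\xi=0$. This preserves (a)–(d), since the new multipliers must vanish and projection onto $\mathbb R^m$ does not increase dimension.

Let $E=\{t\in\mathbb R^m:|t_1|<1\}$ and $u_r=t_r-t_1^r$ for $2\le r\le m$. The constraints are

$$-u_r\le0\quad(m_1<r\le m_2),\qquad u_r=0\quad(m_2<r\le m).\tag{4.2}$$

Their gradients at the origin are linearly independent. Define

$$\sigma=\sum_{r=2}^{m_1}u_r^2+\sum_{r=m_1+1}^{m_2}u_r,\qquad p=\sigma-\tfrac14t_1^n.$$

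Choose smooth functions $\kappa,\kappa_0:\mathbb R\to[0,1]$ as follows: $\kappa=1$ on $[\frac12,\frac32]$ and $\kappa=0$ outside $[\frac14,2]$, while $\kappa_0=1$ on $[-2,2]$ and $\kappa_0=0$ outside $[-3,3]$. Let $\theta=1/(s+1)$. Set $\chi=0$ when $t_1=0$, and otherwise

$$\chi(t)=|t_1|^n\,\frac{t_m}{t_1^m}\;\kappa_0\!\Big(\frac{t_m}{|t_1|^{m-1+\theta}}\Big)\prod_{r=2}^{m-1}\kappa\Big(\frac{t_r}{t_1^r}\Big).\tag{4.3}$$

The cost is $\phi_0=p+\chi$.

*Verification of* (a). The function $\chi$ vanishes near every nonzero point with $t_1=0$, so it is smooth away from the origin. On each of the half-spaces $t_1>0$ and $t_1<0$ it has the form

$$\pm|t_1|^{n-1+\theta}\,g\Big(\frac{t_2}{t_1^2},\dots,\frac{t_{m-1}}{t_1^{m-1}},\frac{t_m}{|t_1|^{m-1+\theta}}\Big),$$

with $g$ smooth and compactly supported. Each differentiation lowers the power of $|t_1|$ by at most $m-1+\theta$. By (4.1),

$$n-1+\theta-s(m-1+\theta)\ge1+\theta-s\theta=2\theta>0.$$

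All derivatives of $\chi$ of order at most $s$ therefore tend to zero at the origin, and $\chi$ is $C^s$.

*Verification of* (b). A subspace of dimension at most $d$ lies in a hyperplane $\sum c_rt_r=0$. If $c_1=\dots=c_{m-1}=0$, then $t_m=0$ on this hyperplane, and $\chi$ vanishes there.

Otherwise let $r\le m-1$ be the first index with $c_r\ne0$. Where $\chi\neq0$, we have $|t_r|\ge\frac14|t_1|^r$, while all later coordinates are $O(|t_1|^{r+\theta})$. Hence $\sum c_it_i\ne0$ at such points when $|t_1|$ is small. Thus $\chi$ vanishes on the hyperplane near the origin.

*Verification of* (c). Let $t\in E$ be feasible, so that $\sigma\ge0$. If $t_1=0$, then $\phi_0=\sigma\ge0$. Otherwise put $v=(\sigma/|t_1|^n)^{1/2}$. Then

$$|u_r|\le v|t_1|^{n/2}\quad(2\le r\le m_1),\qquad|u_r|\le v^2|t_1|^n\quad(m_1<r\le m_2),$$

and $u_r=0$ for $r>m_2$. Since $m_1\le n/2$ and $m_2\le n$, it follows that

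$$\Big|\frac{t_r}{t_1^r}-1\Big|\le\max\{v,v^2\}\quad(2\le r\le m),\qquad p\ge(v^2-\tfrac14)|t_1|^n.$$

There are three cases.

- If $v\le\frac12$, all cutoff factors in (4.3) equal $1$. Hence $\chi\ge\frac12|t_1|^n$ and $\phi_0>0$.
- If $\frac12<v\le1$, then $\chi\ge0$ and $p>0$.
- If $v>1$, then $\chi\ge(1-v^2)|t_1|^n$, so $\phi_0\ge\frac34|t_1|^n$.

Thus there is no improving point.

*Verification of* (d). By (b), $T$ is the Taylor polynomial of order $n$ of the map formed by $p$ and the functions in (4.2). Let $y_r=\mathbf e_r$ for $r\le\min\{m,n-1\}$, and let the remaining $y_r$ be zero. Along the arc $\sum_{r<n}\alpha^ry_r$ we have $u_r=0$ for $r<n$ and $u_r=O(\alpha^n)$ for $r\ge n$. The sequence is therefore critical.

Since $C=\mathbb R^m$, the first condition in (2.4) says that the Lagrangian is stationary. This forces the equality multipliers to vanish and every inequality multiplier to equal $l_0$. By (2.3), $l_0>0$. The Lagrangian formed with $p$ is then

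$$l_0\Big(\sum_{r=2}^{m_1}u_r^2-\tfrac14t_1^n\Big).$$

Along the arc it equals $-\frac14l_0\alpha^n$, because $m_1<n$. Hence $l\cdot V(0)<0$, contrary to (2.4). □

**5. Applications to directional differentials and nonlinear programming.** The first values of $D_0$ are as follows.

| | $j=0$ | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|---|
| $n=2$ | $k+1$ | $k+2$ | $k+2$ | $k+2$ |
| $n=3$ | $k+1$ | $k+2$ | $k+3$ | $k+3$ |
| $n=4$ | $k+2$ | $k+3$ | $k+4$ | $k+4$ |
| $n=5$ | $k+2$ | $k+3$ | $k+4$ | $k+5$ |

The first two rows settle the question for the theorems of Warga and Bernstein. We use $\tilde F$-differentiability, the one-sided notion of [4, Defs. 5.1 and 5.2].

COROLLARY 5.1. *Suppose the origin solves OP, $j=0$, $k\ge1$ and $n\in\{2,3\}$. Suppose that, for each $(k+1)$-section, the map (1.4) is defined on some $\mathbb P^{k+1}(\beta)$ and is $n$ times $\tilde F$-differentiable at $0$. Then the rule of order $n$ holds. The number $k+1$ cannot be replaced by $k$.*

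*If instead $j\ge1$ and $k\geq0$, the number $k+2$ in* [4, Condition 5.5] *cannot be replaced by $k+1$ in* [4, Thm. 5.4].

*Proof.* Taylor's theorem [4, Thm. A.1] gives an $n$th-order expansion on each $(k+1)$-section. Since $n\ge2$, the map (1.4) is also differentiable, and hence continuous, near $0$. By Lemma A.1, Condition 2.1$(k+1)$ holds, and part I applies. The negative assertions are part III with $s=0$. □

In Warga's setting, therefore, the second- and third-order rules need no more simultaneous variations than the first-order theory uses. The extra variation in [4, Thm. 5.4] is necessary as soon as one active inequality is present.

For smooth data the expansions are automatic, and the Main Theorem measures how many variations are needed to expose a violation of the rule.

COROLLARY 5.2. *Consider problems in which $\mathscr X$ is a Banach space, $C\subset E$ locally along finite-dimensional sections, and $\Phi$ is the restriction of a map which is $C^n$ near the origin. Then $D_0$ is the least $d\geq1$ for which $d$-optimality always implies the rule of order $n$. The same number results if only polynomial problems with $C=\mathscr X$ and linearly independent constraint gradients are considered.*

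*Proof.* Sufficiency is part I. For $d<D_0$, take the example of part III with $s=0$ and replace $\phi_0$ by $p$. By (b) and (c), the origin remains $d$-optimal. The polynomial $T$ is unchanged, so the rule still fails. □

**6. Concluding remarks.** Each of the three bounds $k+n$, $k+j+\lfloor n/2\rfloor$ and $\lceil(n-1)/s\rceil$ has its own source. The first counts the coefficients of an arc and the vertices of a simplex. The second counts the coefficients which enter nonlinearly and the basic variables of a linear program. The third comes from interpolation. The single family of examples in § 4 shows that their minimum cannot be improved.

We have treated scalar inequalities and variations drawn from a convex cone. Since orthants are among the ordering cones admitted in [4], the number $k+n$ is also necessary for that class as a whole. We have not determined the threshold for an individual nonpolyhedral ordering cone, or for the curved approximations of $E$ allowed in [4, Thm. 5.2]. Nor have we examined the optimal control applications in [9] and [14].

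**Appendix.** Both lemmas below are elementary and are included for completeness.

LEMMA A.1. *Let $d\ge2$. Suppose that on each $d$-section $\Phi$ equals a polynomial in $a$ of degree at most $n$, up to $o(|a|^n)$. Then there is a polynomial $T$ on $C$ of degree at most $n$ for which (2.1) holds on every $d$-section.*

*Proof.* Define $T^{(r)}(x)$ by $\Phi(\alpha x)=\sum_{r=1}^n\alpha^rT^{(r)}(x)+o(\alpha^n)$. By uniqueness of expansions along rays, $T^{(r)}(\sum a_ix_i)$ is the homogeneous part of degree $r$ of the expansion on each $d$-section. Thus $T=\sum_rT^{(r)}$ satisfies (2.1).

Since $d\ge2$, the function $t\mapsto T^{(r)}(x+ty)$, $t\ge0$, is a polynomial of degree at most $r$ for all $x,y\in C$. On any $N$-section, $T^{(r)}$ is therefore a polynomial of degree at most $r$ in each variable separately. Lagrange interpolation at the nodes $0,\dots,r$ in each variable shows that it is jointly polynomial. Positive homogeneity then bounds its total degree by $r$. □

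LEMMA A.2. *Consider the linear programs $\min\{f(u):Hu\le q(\theta)\}$, where the linear function $f$ and the matrix $H$ are fixed and $q$ is continuous. If the set of minimizers is nonempty and compact for every $\theta$, then an optimal vertex can be chosen continuously in $\theta$.*

*Proof.* By duality, the optimal value is the maximum of finitely many fixed linear functions of $q(\theta)$. It is therefore continuous. Adjoin the constraint that $f(u)$ not exceed this value, and minimize $u_1$. The new program has the same form, so its value is continuous as well. Repeat with $u_2,u_3,\dots$. Each step selects a face of the preceding polyhedron. The last face is a vertex, and its coordinates are the successive continuous optimal values. □

**REFERENCES**

[1] A. A. AHMADI AND J. ZHANG, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022), 108119.

[2] E. R. AVAKOV, *Extremum conditions for smooth problems with equality-type constraints*, USSR Comput. Math. Math. Phys., 25 (1985), pp. 24–32.

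[3] A. BEN-TAL AND J. ZOWE, *A unified theory of first- and second-order conditions for extremum problems in topological vector spaces*, Math. Programming Stud., 19 (1982), pp. 39–76.

[4] D. S. BERNSTEIN, *A systematic approach to higher-order necessary conditions in optimization theory*, SIAM J. Control Optim., 22 (1984), pp. 211–238.

[5] F. E. BROWDER, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., 4 (1960), pp. 183–191.

[6] C. CARTIS, N. I. M. GOULD AND PH. L. TOINT, *Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization*, arXiv:1705.07285, 2017.

[7] K. C. CIESIELSKI AND D. MILLER, *On a Genocchi–Peano example*, College Math. J., 48 (2017), pp. 205–213.

[8] A. GENOCCHI AND G. PEANO, *Calcolo differenziale e principii di calcolo integrale*, Bocca, Turin, 1884.

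[9] E. G. GILBERT AND D. S. BERNSTEIN, *Second-order necessary conditions in optimal control: accessory-problem results without normality*, J. Optim. Theory Appl., 41 (1983), pp. 75–106.

[10] I. GINCHEV AND V. I. IVANOV, *Second-order optimality conditions for problems with $C^1$ data*, J. Math. Anal. Appl., 340 (2008), pp. 646–657.

[11] F. LEMPIO AND J. ZOWE, *Higher order optimality conditions*, in Modern Applied Mathematics: Optimization and Operations Research, B. Korte, ed., North-Holland, Amsterdam, 1982, pp. 147–193.

[12] L. W. NEUSTADT, *A general theory of extremals*, J. Comput. System Sci., 3 (1969), pp. 57–92.

[13] J.-P. PENOT, *Higher-order optimality conditions and higher-order tangent sets*, SIAM J. Optim., 27 (2017), doi:10.1137/16M1100551.

[14] J. WARGA, *A second-order condition that strengthens Pontryagin's maximum principle*, J. Differential Equations, 28 (1978), pp. 284–307.
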